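# A SHORT PROOF OF THE EXACT FEASIBILITY THEOREM FOR RANDOMIZED CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a convex program in $d$ variables with $N$ independent, identically distributed closed convex constraints, and suppose that every finite instance has a unique solution. A theorem of Campi and Garatti bounds the tail of the violation probability of the solution by a binomial sum, with equality for fully-supported problems. This paper gives a short, self-contained proof of both assertions, degenerate problems included. Each constraint is relaxed by one random scalar. A volume count shows that at most $d$ relaxed constraints are active, and the same scalars then yield a comparison with a uniform order statistic. The equality follows from the inequality by comparing means. The proof uses neither Helly's theorem nor ball-solutions, and it needs no interior feasible point.

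**Key words.** scenario approach, randomized methods, convex optimization, degeneracy, order statistics

**AMS subject classifications.** 90C25, 90C15, 90C34, 68W20

## 1. Introduction.

An uncertain convex program has the form

$$
\mathrm{UP}:\quad \min_{x\in\mathcal X\subseteq\mathbb R^d} f(x)\qquad\text{subject to: } x\in\mathcal X_\delta,\quad \delta\in\Delta,
$$

where the sets $\mathcal X$ and $\mathcal X_\delta$ are closed and convex and $f:\mathbb R^d\to\mathbb R$ is convex, for example $f(x)=c^Tx$. The scenario approach [5] draws $N$ independent parameters from a probability $\mathbb P$ on $\Delta$ and imposes only the corresponding constraints. The resulting solution $x_N^*$ is assessed by how much of $\Delta$ it fails to satisfy.

DEFINITION 1 (violation probability [5]). *For $x\in\mathcal X$, let $V(x)=\mathbb P\{\delta\in\Delta: x\notin\mathcal X_\delta\}$.*

Assuming that finite instances have unique solutions and feasible sets with nonempty interior, Campi and Garatti [6] proved that the probability of $V(x_N^*)>\epsilon$ is at most

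$$
\beta(\epsilon):=\sum_{i=0}^{d-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}. \tag{1}
$$

They also proved that every fully-supported problem attains this value.

Their proof is organized around *support* constraints, those whose deletion moves the solution. There are at most $d$ of these, by a Helly-type result [10, 5]. However, there may be fewer than $d$, and they may fail to determine the solution, in which case the instance is called degenerate. Most of the proof in [6] is spent on these two difficulties, first by replacing solutions with balls and then by "heating" and "cooling" the constraints.

Later work gave other routes in the nondegenerate case. Calafiore [2] enlarges the support set to a fixed size by ranking the constraints, and addresses degeneracy by a separate refinement. The wait-and-judge theory [7] recovers the bound under a nondegeneracy assumption. The shortest treatment we know is [3, section 4], whose application to scenario programs assumes that the support constraints determine the solution [3, eq. (14)]. The degenerate case is a real obstacle: if one knows only that $k\ge 2$ constraints always suffice to determine the solution, the bound with $k$ in place of $d$ can fail [4, eq. (3)].

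The proof given here works with *active* constraints. In a convex program the inactive constraints can always be dropped, so the only difficulty is that too many may be active. Relaxing each constraint by a random amount removes this difficulty, because $d$ unknowns almost surely cannot solve $d+1$ Lipschitz equations whose right-hand sides have a joint density. This one observation replaces both the Helly-type result and the analysis of degeneracy. Support constraints appear only at the end, where the equality is deduced from the inequality.

## 2. Main result.

Given $m\ge1$ and $\delta^{(1)},\dots,\delta^{(m)}\in\Delta$, consider the finite instance

$$
\mathrm P_m:\quad \min_{x\in\mathcal X} f(x)\qquad\text{subject to: } x\in\mathcal X_{\delta^{(i)}},\quad i=1,\dots,m.
$$

*Assumption* 1. Every $\mathrm P_m$ has exactly one solution, denoted by $x_m^*$.

DEFINITION 2 (support constraint [5]). *A constraint of $\mathrm P_m$ is of support if deleting it changes the solution. The number of such constraints is denoted by $S_m$.*

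From now on, $\delta^{(1)},\delta^{(2)},\dots$ are independent with law $\mathbb P$. As in [6], the sets and maps that occur are taken to be measurable. (It is enough that $\delta\mapsto\operatorname{dist}(x,\mathcal X_\delta)$ be measurable for each $x$; see [11, Chapter 14].)

DEFINITION 3 (fully-supported problem [6]). *UP is fully-supported if $S_m=d$ almost surely for each $m\ge d$.*

THEOREM 1. *Let Assumption 1 hold. For all $N\ge1$ and $\epsilon\in[0,1)$,*

$$
\mathbb P^N\{V(x_N^*)>\epsilon\}\le\sum_{i=0}^{d-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}. \tag{2}
$$

*If UP is fully-supported, then (2) holds with equality.*

Section 3 contains the proof.

### 2.1. Discussion.

**1. Scope.** Theorem 1 contains Theorem 1 of [6], where the cost is linear and the feasible sets have nonempty interior. We claim no priority for removing the interior condition. According to [4, section 1.2], Zhang and Yang (reference 40 there) have proved (2) without it. We know their work only through that account, so the comparisons made here do not extend to their proof.

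**2. What is simplified.** Table 1 matches the parts of the original proof with their replacements.

TABLE 1. *The two proofs compared.*

| Task | In [6] | Here |
|---|---|---|
| Bring in the dimension | Helly-type bound, quoted from [10] | A volume count |
| Remove degeneracy | Random translations, with a proof that they produce $d$ ball-support constraints | The same volume count |
| Select exactly $d$ constraints | Ball-solutions, with five auxiliary definitions | Take the $d$ lowest scores |
| Obtain the sum (1) | Moments, then repeated integration by parts | Moments, matched with an order statistic |
| Remove the perturbation | Two convex-hull constructions from an interior ball | One segment and Fatou's lemma |
| Prove equality | Partition of the samples by support set | Comparison of means |

A full proof assembled from [3] would still need the Helly-type bound, a perturbation shown to be nondegenerate, auxiliary labels to enlarge the support set, and a limit. Here the first ingredient disappears, and a single sequence of scalars supplies the second and third. Beyond elementary convexity and measure theory, we use only the fact that a distribution on $[0,1]$ is determined by its moments, which follows from the Weierstrass approximation theorem.

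**3. What is borrowed.** Identifying a distribution by its moments, and perturbing before passing to a limit, are both ideas of [6]. Completing a set of constraints to a fixed size by means of labels is due to Calafiore [2], [3, Corollary 4.6], and identity (5) below is the fixed-size case of [3, Theorem 4.1]. Perturbing right-hand sides to reach general position is classical [8, 12], as is quadratic regularization. The formula for the mean violation in Part 2 is that of [1], and is a form of the sampling lemma of [9]. Each of these facts is proved below in the form needed. The contribution is the shorter route through them described in point 2.

**4. Multiple or missing solutions.** The extension stated in [6, section 2.1, point 5] also follows. Assume only that every $\mathrm P_m$ is feasible, and let $x_N^*$ be the solution of least Euclidean norm whenever $\mathrm P_N$ has a solution. Then

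$$
\mathbb P^N\{x_N^*\text{ exists and }V(x_N^*)>\epsilon\}\le\beta(\epsilon).
$$

Indeed, Assumption 1 holds for the cost $f(x)+\|x\|^2/n$, so the corresponding solution $z_n$ with $N$ constraints obeys (2). When $x_N^*$ exists,

$$
f(x_N^*)\le f(z_n),\qquad f(z_n)+\|z_n\|^2/n\le f(x_N^*)+\|x_N^*\|^2/n .
$$

Hence $\|z_n\|\le\|x_N^*\|$, and every cluster point of $(z_n)$ solves $\mathrm P_N$. It follows that $z_n\to x_N^*$. Since the sets $\mathcal X_\delta$ are closed, Fatou's lemma gives $V(x_N^*)\le\liminf_n V(z_n)$. By a second application, the probability in question is at most $\liminf_n\mathbb P^N\{V(z_n)>\epsilon\}\le\beta(\epsilon)$.

## 3. Proof of Theorem 1.

Part 1 proves the inequality, and Part 2 deduces the equality from it.

### PART 1: THE INEQUALITY FOR EVERY PROBLEM.

If $N<d$, then $\beta(\epsilon)=1$, so assume $N\ge d$. Let $u_1,u_2,\dots$ be uniform on $(0,1)$, independent of each other and of the $\delta^{(i)}$. The symbols $\Pr$ and $\mathbb E$ refer to the whole sequence of pairs $(\delta^{(i)},u_i)$. The functions

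$$
g_i(x):=\operatorname{dist}(x,\mathcal X_{\delta^{(i)}})
$$

are convex and 1-Lipschitz. Fix $\rho>0$ and consider the relaxed programs

$$
\mathrm Q_m:\quad\min_{x\in\mathcal X}\ f(x)+\rho\|x\|^2\qquad\text{subject to: } g_i(x)\le\rho u_i,\quad i=1,\dots,m.
$$

The feasible set is closed and convex and contains $x_m^*$, and the cost is strictly convex and coercive. Thus $\mathrm Q_m$ has a unique solution $y_m$.

**Step 1** (*at most $d$ constraints are active*). We show that, almost surely, no point $x$ satisfies $g_i(x)=\rho u_i$ for $d+1$ different indices $i$.

There are countably many choices of indices, so it suffices to treat $1,\dots,d+1$. Condition on the $\delta^{(i)}$. The equations place $(u_1,\dots,u_{d+1})$ in the range of

$$
G=\rho^{-1}(g_1,\dots,g_{d+1}):\mathbb R^d\to\mathbb R^{d+1}.
$$

Split a unit cube of $\mathbb R^d$ into $n^d$ cubes of side $1/n$. Each is mapped by $G$ into a cube of side $\sqrt d/(\rho n)$, so the image of the unit cube has volume at most $n^d\big(\sqrt d/(\rho n)\big)^{d+1}$, which tends to zero with $1/n$. The range of $G$ is therefore a Lebesgue null set, and $(u_1,\dots,u_{d+1})$ almost surely misses it.

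**Step 2** (*comparison with an order statistic*). Give constraint $i$ the following *score* at $x$:

$$
s_i(x):=\begin{cases}u_i&\text{if } g_i(x)<\rho u_i,\\ 0&\text{otherwise.}\end{cases} \tag{3}
$$

Let $m\ge d$. Almost surely, at most $d$ of the scores $s_1(y_m),\dots,s_m(y_m)$ vanish, by Step 1, and the others are distinct. Hence there is a unique set $K_m$ of $d$ indices whose scores are strictly below all the remaining ones. Permuting the $m$ pairs leaves $y_m$ unchanged and permutes the scores, so $K_m$ is uniformly distributed over the $d$-element subsets of $\{1,\dots,m\}$.

Let $\tau\ge0$ be the $d$th lowest of $s_1(y_N),\dots,s_N(y_N)$. For every $k\ge1$, almost surely,

$$
K_{N+k}\subseteq\{1,\dots,N\}\quad\Longleftrightarrow\quad s_j(y_N)>\tau\ \text{ for } j=N+1,\dots,N+k. \tag{4}
$$

To see this, note first that either side forces $y_{N+k}=y_N$.

- If the right side holds, then $y_N$ satisfies the $k$ new constraints, so it solves $\mathrm Q_{N+k}$.
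- If the left side holds, the new constraints have positive scores at $y_{N+k}$, so they hold throughout a neighborhood of that point. Then $y_{N+k}$ is a local solution of $\mathrm Q_N$, and by convexity a global one.

Once $y_{N+k}=y_N$, both sides say that every new score exceeds the $d$ lowest old scores. This proves (4).

Now let $W$ be the probability that $s_{N+1}(y_N)\le\tau$, computed over $(\delta^{(N+1)},u_{N+1})$ with the first $N$ pairs held fixed. Given those pairs, the right side of (4) has probability $(1-W)^k$. Therefore

$$
\mathbb E\big[(1-W)^k\big]=\binom Nd\Big/\binom{N+k}d,\qquad k\ge1. \tag{5}
$$

Let $U$ be the $d$th smallest of $u_1,\dots,u_N$. Then $\mathbb E[(1-U)^k]$ is the probability that the $d$ smallest of $u_1,\dots,u_{N+k}$ are among the first $N$, which is the same ratio. The variables $1-W$ and $1-U$ take values in $[0,1]$ and have the same moments, so they have the same distribution. Since $U>\epsilon$ means that fewer than $d$ of $u_1,\dots,u_N$ fall in $(0,\epsilon]$,

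$$
\Pr\{W>\epsilon\}=\Pr\{U>\epsilon\}=\beta(\epsilon). \tag{6}
$$

**Step 3** (*removing the relaxation*). Write $y^\rho$ and $W^\rho$ for $y_N$ and $W$. Fix the first $N$ pairs, and let $\rho\to0$ along $1,\frac12,\frac13,\dots$.

We claim that $y^\rho\to x_N^*$. Otherwise, $\|y^\rho-x_N^*\|\ge r>0$ along a subsequence. Let $z^\rho$ be the point at distance $r$ from $x_N^*$ on the segment joining $x_N^*$ to $y^\rho$. Since $x_N^*$ is feasible for $\mathrm Q_N$ and $y^\rho$ is optimal, convexity gives

$$
z^\rho\in\mathcal X,\qquad g_i(z^\rho)\le\rho\quad(i\le N),\qquad f(z^\rho)\le f(x_N^*)+\rho\|x_N^*\|^2 .
$$

A cluster point of $(z^\rho)$ then solves $\mathrm P_N$ and lies at distance $r$ from $x_N^*$, contrary to Assumption 1.

If $x_N^*\notin\mathcal X_{\delta^{(N+1)}}$, then $g_{N+1}(y^\rho)\to g_{N+1}(x_N^*)>0$, so $s_{N+1}(y^\rho)=0\le\tau$ for all small $\rho$. Fatou's lemma, applied over the $(N+1)$st pair, gives

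$$
V(x_N^*)\le\liminf_{\rho\to0}W^\rho .
$$

Thus $V(x_N^*)>\epsilon$ implies $W^\rho>\epsilon$ for all small $\rho$. Applying Fatou's lemma over the first $N$ pairs and using (6), we obtain

$$
\mathbb P^N\{V(x_N^*)>\epsilon\}\le\liminf_{\rho\to0}\Pr\{W^\rho>\epsilon\}=\beta(\epsilon),
$$

which is (2).

### PART 2: EQUALITY FOR FULLY-SUPPORTED PROBLEMS.

Let $N\ge d$. By uniqueness of solutions, $x_N^*$ violates constraint $N+1$ exactly when that constraint is of support for $\mathrm P_{N+1}$. All $N+1$ constraints are equally likely to be of support, so

$$
\mathbb E[V(x_N^*)]=\frac{\mathbb E[S_{N+1}]}{N+1}.
$$

Also, $\mathbb E[W]=d/(N+1)$, by (5) with $k=1$. Writing both means as integrals of tails and using (6) yields

$$
\int_0^1\Big[\beta(\epsilon)-\mathbb P^N\{V(x_N^*)>\epsilon\}\Big]\,\mathrm d\epsilon=\frac{d-\mathbb E[S_{N+1}]}{N+1}. \tag{7}
$$

For a fully-supported problem the right side is zero. The integrand is right-continuous, and it is nonnegative by Part 1. Hence it vanishes at every $\epsilon\in[0,1)$.

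Finally, let $N<d$. If $x_N^*$ satisfies constraints $N+1,\dots,d$, then constraint $d$ is not of support for $\mathrm P_d$. For a fully-supported problem this has probability zero, so $\mathbb E[(1-V(x_N^*))^{d-N}]=0$. Thus $V(x_N^*)=1$ almost surely, and both sides of (2) equal 1. ∎
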